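# How many moments does linear regression with missing covariates need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With complete data, least squares attains the parametric rate when the covariates have only two moments and satisfy a small-ball condition. We ask what remains of this when covariates are missing completely at random. For blockwise missingness, two moments still suffice for the sub-Gaussian minimax rates of Risebrow and Berrett (2026), with or without sparsity and unlabelled data. When each entry is observed independently with probability $\rho$, there is a phase transition at $q=8/3$ moments. Above it, a polynomial-time estimator attains the sub-Gaussian rates in large samples, both with no unlabelled data and with plenty. Below it, every estimator loses a power of $\rho$ in the worst case, and we find the exact exponent. With exactly two moments the rate is still parametric, but its constant is $\exp(\rho^{-1/3+o(1)})$.

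## 1 Introduction

### 1.1 Motivation

In a well-specified linear model with complete data, heavy-tailed covariates do no harm. Mourtada (2022) shows that least squares has risk of order $\sigma^2p/n$ under a small-ball condition alone. Risebrow and Berrett (2026), henceforth RB, determine minimax rates when covariates are missing and unlabelled data may be available. They use Mourtada's condition, but also assume that the covariates are sub-Gaussian.

Tails matter here because a missing covariate becomes part of the residual. The usual estimating equations therefore contain products of covariates, which can have infinite variance without fourth moments. One could truncate the covariates, but the truncation may depend only on the observed entries. Different patterns then describe different subpopulations, and their equations need not determine the parameter. This raises three questions:

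- Is the parametric rate attainable with fewer than four moments?
- How many moments are needed for the sub-Gaussian rates themselves?
- Does the answer depend on the structure of the missingness?

### 1.2 Formal setting

Let $(X,Y)\in\mathbb R^p\times\mathbb R$ satisfy
$$Y=X^T\beta^*+\epsilon,\qquad \mathbb E[\epsilon|X]=0,\qquad \mathrm{Var}(\epsilon|X)=\sigma^2,$$
and write $\Sigma=\mathbb E[XX^T]$. Fix $q\in[2,4]$. We make one assumption on the covariates.

**Assumption 1.** For every unit vector $v$, we have $C_X^{-1}\le \mathbb E|v^TX|$ and $(\mathbb E|v^TX|^q)^{1/q}\le C_X$.

For $q=2$, this follows from the small-ball and eigenvalue conditions of RB (their Assumptions 1 and 3). Let $\mathcal P_q$ be the class of such laws with $\|\beta^*\|\le B$, $\sigma\le R$ and $(\mathbb E\epsilon^8)^{1/4}\le\kappa_\epsilon\sigma^2$. As in Table 1 of RB, we take $B\le R$. The eighth-moment condition is theirs, and our upper bounds do not use it.

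We observe $n$ independent labelled rows, each consisting of $Y$ and a subset of the covariates. The subsets are independent of the data. We also observe $N\ge0$ independent complete copies of $X$. The minimax risk is
$$\mathcal M_N=\inf_{\hat\beta}\sup_{\mathcal P_q}\mathbb E\|\hat\beta-\beta^*\|^2 .$$
We write $\mathcal M_\infty$ when the estimator is given the whole law of $X$, so that $\mathcal M_\infty\le\mathcal M_N$.

**Example 1 (structured missingness).** The set $[p]$ is partitioned into modalities $L_1,\dots,L_L$, and each labelled row records a fixed union of them. Modality $g$ appears in $h_g$ labelled rows. Modalities $g$ and $l$ appear together in $n_{g,l}$ labelled rows.

**Example 2 (unstructured missingness).** Each covariate of each labelled row is observed independently, with known probability $\rho\le1/2$.

### 1.3 Existing work

Loh and Wainwright (2012) and Wang et al. (2019) study Example 2, and Yu et al. (2020) study blockwise patterns. RB give matching upper and lower bounds for both kinds of missingness under sub-Gaussian covariates. Their unstructured rate is
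$$\frac{R^2p}{\rho n}+\frac{B^2p}{\rho^2n+N}.\tag{1}$$
Diakonikolas et al. (2025) and Verchand et al. (2026) allow non-random missingness, with Gaussian covariates.

The closest heavy-tailed result is that of Abdalla (2024), who estimates $\Sigma$ optimally in Example 2 under four moments. We know of no rate-optimal result for regression with missing covariates below four moments, where $\Sigma$ itself cannot be estimated at the parametric rate.

Several of our tools are established.

- Our estimators are two-sample instrumental variable estimators (Angrist and Krueger, 1992). Trigonometric instruments go back to Bierens (1982).
- The uniform median-of-means argument follows Lugosi and Mendelson (2019).
- Building lower bounds by duality with polynomial inequalities is familiar from functional estimation (Lepski, Nemirovski and Spokoiny, 1999).

An exponent $1/3$ also arises from extremal polynomials in mean-based trace reconstruction (De, O'Donnell and Servedio, 2017; Nazarov and Peres, 2017). We do not use those results.

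### 1.4 Contributions and outline

For $q>2$, put
$$a=\frac{4-q}{2(q-2)},$$
so that $a>1$ exactly when $q<8/3$. Our contributions are the following.

- For structured missingness, we remove the sub-Gaussian assumption from RB's dense and sparse rates. The cost is a factor $e^{C\sqrt L}$, and the order $\sqrt L$ is sharp.
- For unstructured missingness, we locate the threshold $q=8/3$ and determine the worst-case power of $\rho$ below it.
- For unstructured missingness with $q=2$, we determine the stretched-exponential dependence on $1/\rho$.

| Moments | Structured, $L$ fixed | Unstructured, $N\ge n$ | Unstructured, $N=0$ |
|---|---|---|---|
| $q>8/3$ | rates of RB | $p/(\rho n)$ | $p/(\rho^2n)$ |
| $2<q<8/3$ | rates of RB | $p/(\rho^an)$ | $p/(\rho^{1+a}n)$ |
| $q=2$ | rates of RB | $\exp(\rho^{-1/3+o(1)})\,p/n$ | $\exp(\rho^{-1/3+o(1)})\,p/n$ |

*Table 1: Rates for $B\asymp R\asymp1$ and large $n$. The upper bounds hold for every $p$. The unstructured entries in the second row are matched up to logarithms at $p=\lceil1/\rho\rceil$, and those in the third row are matched at $p=\lceil\rho^{-4/3}\rceil$.*

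Sections 2 and 3 treat the two examples in turn. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 1.5 Notation

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{L_q}$ is the $L_q$ norm of a random variable. The $j$th largest singular value of a matrix is $s_j(\cdot)$. The constants $c,C>0$, and those implicit in $\lesssim$, depend only on $q$ and $C_X$. We write $C_L=e^{C\sqrt L}$.

## 2 Structured missingness

For any bounded function $\psi$ of modality $g$,
$$\mathbb E[\psi(X_{L_g})Y]-\sum_{l=1}^L\mathbb E[\psi(X_{L_g})X_{L_l}^Tb_{L_l}]=-\mathbb E[\psi(X_{L_g})X^T(b-\beta^*)].\tag{2}$$
Each integrand on the left has finite variance and involves at most two modalities. The difficulty is to choose instruments $\psi$ for which the right side detects every direction. We do this by averaging over many scales. Put
$$\varphi(x)=\frac1J\sum_{j=1}^J\frac{\sin(\theta_jx)}{\theta_j},\qquad \theta_j=\frac{2^{-j}}{3C_X^3},\qquad J=\lceil C\sqrt L\rceil .$$
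Let $\mathcal H_g$ consist of the functions $x\mapsto\theta_J\varphi(Lv^Tx)$, with $v$ in a minimal $(c/L)$-net of the unit ball of $\mathbb R^{L_g}$. These functions are bounded by one.

Let $r_\psi(b)$ be the left side of (2), with each expectation replaced by the mean over all rows on which it can be computed. Define
$$\hat\beta\in\arg\min_{\|b\|\le B}\ \max_{g}\max_{\psi\in\mathcal H_g}|r_\psi(b)|.\tag{3}$$

If $\beta^*$ is $s$-sparse, put $m_g=\min\{2s,|L_g|\}$ and $d_g=m_g\log(e|L_g|/m_g)$. We then make three changes:

- take the union of the nets over all supports of size $m_g$;
- minimise over all $s$-sparse $b$;
- use medians of means, with the block counts given in Appendix A.2.

**Theorem 1.** *Consider Example 1 under Assumption 1 with $q=2$.*

*(i) The estimator (3) satisfies*
$$\mathbb E\|\hat\beta-\beta^*\|^2\le C_L\Big(R^2\max_g\frac{|L_g|}{h_g}+B^2\max_{g,l}\frac{|L_g|}{n_{g,l}+N}\Big).$$

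*(ii) Let $\beta^*$ be $s$-sparse and $\delta\in(0,1)$. Suppose that $\min\{h_g,n_{g,l}+N\}\ge C_L\{d_g+\log(1/\delta)\}$ for all $g,l$. With probability at least $1-\delta$, the sparse estimator satisfies*
$$\|\hat\beta-\beta^*\|^2\le C_L\Big(R^2\max_g\frac{d_g+\log(1/\delta)}{h_g}+B^2\max_{g,l}\frac{d_g+\log(1/\delta)}{n_{g,l}+N}\Big).$$

For fixed $L$, these rates match the Gaussian lower bounds in Theorems 3 and 9 of RB, under the conditions stated there. In part (ii), the required sample size is linear in $s$, whereas their Theorem 8 requires order $s^2$.

## 3 Unstructured missingness

### 3.1 Upper bounds

We first extract two conditionally independent views of each row. Define $\rho_0\in[\rho/2,\rho]$ by $1-e^{-2\rho_0}=\rho$. With auxiliary randomness, we can generate independent $\mathrm{Poisson}(\rho_0)$ variables $\omega_j,\omega_j'$ such that covariate $j$ is observed exactly when $\omega_j+\omega'_j>0$. The vectors
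$$z=(\omega_jX_j/\rho_0)_{j\le p},\qquad z'=(\omega'_jX_j/\rho_0)_{j\le p}$$
are observable, and each has conditional mean $X$.

Let $q>2$. For an orthogonal projection $\Pi$ and a level $T\ge1$, define
$$\mathcal E(\Pi,T)=\Big\{\|\Pi z\|^2>C_X^2T^2\sum_j\omega_j^2\Pi_{jj}/\rho_0^2\Big\},\qquad E(\Pi,T)=\mathbb E[zX^T1_{\mathcal E(\Pi,T)}].$$
Discarding the event $\mathcal E$ distorts at most about $pT^{4-2q}$ directions. It also limits the variance inflation to $T^{4-q}$. We therefore start with a low level and raise it only in the directions that remain distorted. The cost of level $T$ is then about $pT^{8-3q}$, which explains the threshold.

Formally, let $K=\lceil\log_2(1/\rho)\rceil$ and $p_*=p\min\{1,(\rho p)^{4/q-2}\}$. For $0\le k\le K$, set
$$\varepsilon_k=\frac1{(k+1)^{2}}+\frac1{(K-k+1)^{2}}+\frac1{K+1},\qquad T_k=\Big(\frac{C2^k}{\varepsilon_k}\Big)^{1/(2q-4)}.$$
Split the labelled data into thirds and proceed as follows.

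1. Set $\Pi_0=I$ and $\Pi_{K+1}=0$, and divide the first third into $K$ batches. For $k<K$, estimate $E_k=E(\Pi_k,T_k)$ by $\hat E_k$, the entrywise median of means of $zz'^T1_{\mathcal E(\Pi_k,T_k)}$ on a fresh batch. Let $\Pi_{k+1}$ project onto the leading $\lfloor p_*2^{-k-1}\rfloor$ left singular vectors of $\Pi_k\hat E_k$, chosen in the range of $\Pi_k$.
2. Form the instrument $\Psi=\sum_{k=0}^K(\Pi_k-\Pi_{k+1})z\,1_{\mathcal E(\Pi_k,T_k)^c}$. Let $\hat\gamma$ be the mean of $\Psi Y$ on the second third.
3. If $N<\rho n$, let $\hat A$ be the mean of $\Psi z'^T$ on the last third. Otherwise, let it be the mean of $\Psi X^T$ on the unlabelled data, with $\omega$ simulated.
4. Return the projection of $\hat A^{-1}\hat\gamma$ onto the ball of radius $B$, or zero if $\hat A$ is singular.

This procedure runs in polynomial time. Define
$$\rho_q=\begin{cases}\rho,&q>8/3,\\ \rho/\log^2(1/\rho),&q=8/3,\\ \rho^a,&2<q<8/3.\end{cases}$$

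**Theorem 2.** *Consider Example 2 with $q>2$ and $n\ge(p/\rho)^C$. Uniformly over $\mathcal P_q$, the estimator above satisfies*
$$\mathbb E\|\hat\beta-\beta^*\|^2\lesssim\frac{R^2p}{\rho n}+B^2\Big(\frac p\rho+\frac{p_*}{\rho_q}\Big)\Big(\frac1n+\frac1{\rho n+N}\Big).$$

For $q>8/3$, this is the rate (1) both when $N=0$ and when $N\ge n$. With only two moments, no fixed level makes the distortion uniformly small, and we return to a minimum-distance estimator.

**Theorem 3.** *Consider Example 2 with $q=2$. For all $n$, $p$ and $N$,*
$$\mathcal M_N\le\exp\{C\rho^{-1/3}\log^{2/3}(1/\rho)\}\,\frac{R^2p}{n}.$$

The instruments of Section 2 would give $\rho^{-1/2}$ in the exponent. The improvement comes from a deconvolution step, which imitates a higher observation rate at the price of a larger instrument.

### 3.2 Lower bound

**Theorem 4.** *Suppose that $C_X$ and $\kappa_\epsilon$ exceed a universal constant.*

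*(i) In Example 2, let $q>2$, $\rho\le c$, $p\ge1/\rho$ and $n\ge\rho^{-C}$. Then*
$$\mathcal M_\infty\gtrsim\frac{B^2}{\rho^{1+a}\,n\log^C(1/\rho)},\qquad \mathcal M_0\gtrsim\frac{B^2}{\rho^{2+a}\,n\log^C(1/\rho)}.$$

*(ii) In Example 2, let $q=2$, $\rho\le c$, $p\ge\rho^{-4/3}$ and $n\ge\exp(C\rho^{-1/3})$. Then $\mathcal M_\infty\ge\exp(c\rho^{-1/3})B^2/n$.*

*(iii) In Example 1, let $q=2$ and $L=p\ge C$, and let each labelled row record one covariate. If $n\ge e^{C\sqrt L}$, then $\mathcal M_\infty\ge e^{c\sqrt L}B^2/n$.*

The proof constructs covariates whose normalised sum has constant variance, yet is almost unpredictable in $L_1$ from any small set of coordinates. A rare event on which an unobserved covariate is large then hides the remaining information.

### 3.3 Discussion

At $p=\lceil1/\rho\rceil$, Theorems 2 and 4 agree up to logarithms for $2<q\le8/3$ and $B\asymp R$. For example, with $q=12/5$ we have $a=2$. The supervised risk is then $p/(\rho^3n)$, and even complete knowledge of the covariate law improves it only to $p/(\rho^2n)$.

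The obstruction requires that rows contain few observed entries. Since $p_*/p\to0$ as $\rho p\to\infty$, Theorem 2 restores the sub-Gaussian rates for every $q>2$ once $p$ exceeds a power of $1/\rho$.

Several points remain open.

- For $q<8/3$, we do not determine the exact rate at intermediate dimensions.
- We do not determine the exact unstructured rate for $\rho^2n\ll N\ll n$.
- The sample size condition in Theorem 2 is polynomial in $p$, whereas RB's is nearly linear.
- The estimators in Theorems 1 and 3 use exponentially many instruments.

## A Proofs of upper bounds

### A.1 Preliminary lemmas

**Lemma 1.** *Let $P_n$ be the empirical measure of $n$ i.i.d. rows with law $P$. Let $\mathcal H$ contain at most $e^d$ functions of a row, each bounded by one, where $d\ge1$. Let $W\in\mathbb R^{d'}$ be a function of a row with $\mathbb E[WW^T]\preceq v^2I$. Put $\Delta=\max_{\psi\in\mathcal H}\|(P_n-P)\psi W\|$.*

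*(i) If $d'=1$, then $\mathbb E\Delta^2\lesssim v^2d/n$.*

*(ii) If $n\ge d+d'$, then $\mathbb E\Delta\lesssim v\{(d+d')/n\}^{1/4}$ and $\mathrm{Var}\,\Delta\le2v^2d'/n$.*

*(iii) Split the rows into $m$ equal blocks. With probability at least $1-e^{-m/50}$, the following holds for every $\psi\in\mathcal H$ and unit $u$: at least $4/5$ of the block means of $\psi u^TW$ lie within $C(\mathbb E\Delta+v\sqrt{m/n})$ of their expectation.*

*Proof.* (i) Symmetrise and condition on the rows. This leaves a maximum of at most $e^d$ sub-Gaussian variables with variance proxy $n^{-2}\sum_iW_i^2$.

(ii) At the cost of a factor two, replace the norm by a maximum over a net of at most $5^{d'}$ unit vectors $u$. Clip $u^TW$ at $\pm\tau$. By Hoeffding's inequality, the clipped part contributes at most $C\tau\sqrt{(d+d')/n}$ in expectation.

With $f_u=(|u^TW|-\tau)_+$, the remainder is at most $2Pf_u+|(P_n-P)f_u|$. We have $Pf_u\le v^2/\tau$. Symmetrisation and contraction give $\mathbb E\sup_u|(P_n-P)f_u|\le4v\sqrt{d'/n}$. Taking $\tau=v\{n/(d+d')\}^{1/4}$ proves the first claim.

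Replacing row $i$ changes $\Delta$ by at most $(\|W_i\|+\|W_i'\|)/n$. The variance bound follows from the Efron–Stein inequality.

(iii) Apply the function $f(x)=\min\{1,(|x|/t-1)_+\}$ to the centred block means. By Chebyshev's inequality, each value has expectation at most $mv^2/(nt^2)$. Consider the largest deviation, over $(\psi,u)$, of the average of these $m$ values from its mean. By symmetrisation, contraction and desymmetrisation, it has expectation at most $8\mathbb E\Delta/t$. By bounded differences, it exceeds its expectation by $1/10$ with probability at most $e^{-m/50}$. Take $t=C(\mathbb E\Delta+v\sqrt{m/n})$ and use $f(x)\ge1_{\{|x|\ge2t\}}$. ∎

The next lemma turns estimates of $e^{i\theta u^TX}$ into a bounded instrument.

**Lemma 2.** *Let $S=u^TX$ with $\|u\|=1$, and let $Q\ge0$ be a function of $X$ with $\mathbb EQ\le C_X^2$. Let $M,V\ge1$. Suppose that for every $\theta>0$ there is a complex random variable $\psi^\theta$ with $|\psi^\theta|\le M$ and*
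$$|\mathbb E[\psi^\theta|X]-\alpha_\theta e^{i\theta S}|\le C\min\{1,\theta^2VQ\}.$$
*Here $\alpha_\theta=\alpha_\theta(X)\in[0,1]$, and $\alpha_\theta\ge c$ whenever $\theta^2Q\le1/M$. Put $\theta_j=2^{-j}/(3C_X^3M)$ and $J=\lceil C'\sqrt V\rceil$, with $C'$ large enough. Then $\psi=J^{-1}\sum_{j=1}^J\mathrm{Im}(\psi^{\theta_j})/\theta_j$ satisfies $\mathbb E[S\psi]\gtrsim1$ and $|\psi|\lesssim2^JM^2$.*

*Proof.* The conditional mean $\mathbb E[\psi|X]$ differs from $J^{-1}\sum_j\alpha_{\theta_j}\sin(\theta_jS)/\theta_j$ by at most
$$\frac CJ\sum_j\min\{\theta_j^{-1},\theta_jVQ\}\lesssim\frac{\sqrt{VQ}}J.$$
Consider the terms $S\alpha_{\theta_j}\sin(\theta_jS)/\theta_j$. Those with $\theta_j|S|\le1$ are non-negative, and the others sum to at least $-2S^2$. On the event $\mathcal G=\{S^2+Q\le9C_X^6\}$, every term is at least $cS^2$.

The Markov and Cauchy–Schwarz inequalities give $\mathbb E[|S|1_{\mathcal G^c}]\le1/(2C_X)$. By Assumption 1, $\mathbb E[S^2 1_{\mathcal G}]\ge1/(4C_X^2)$. Hence $\mathbb E[S\psi]\ge c-C\sqrt V/J$, and the choice of $J$ completes the proof. ∎

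### A.2 Proof of Theorem 1

Fix a unit vector $u$ and put $S=u^TX$. Let $G$ be uniform on $[L]$ and set
$$Z=Lu_{L_G}^TX_{L_G},\qquad Q=\sum_g(u_{L_g}^TX_{L_g})^2.$$
Then $\mathbb E[Z|X]=S$ and $\mathrm{Var}(Z|X)\le LQ$. Lemma 2 therefore applies to $\psi^\theta=e^{i\theta Z}$, with $M=\alpha_\theta=1$ and $V=L$. So $\mathbb E[S\varphi(Lu_{L_g}^TX_{L_g})]\ge c$ for some $g$.

Since $\varphi$ is 1-Lipschitz, moving $u_{L_g}$ to the net loses at most half of this. With $\gamma=1/C_L$, we obtain
$$\max_g\max_{\psi\in\mathcal H_g}\mathbb E[\psi\,u^TX]\ge\gamma\|u\|\tag{4}$$
for every $u$, or for every $2s$-sparse $u$ in part (ii). Moreover, $\log|\mathcal H_g|$ is at most $C|L_g|\log(2L)$ in part (i), and at most $Cd_g\log(2L)$ in part (ii).

Suppose that, for every $\psi$ and every admissible $b$,
$$|r_\psi(b)+\mathbb E[\psi X^T(b-\beta^*)]|\le Z_0+Z_1\|b-\beta^*\|.\tag{5}$$
Comparing the criterion at $\hat\beta$ and at $\beta^*$, and using (4), gives
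$$(\gamma-Z_1)\|\hat\beta-\beta^*\|\le2Z_0.\tag{6}$$

(i) Let $Z_0$ be the sum of the variables $\Delta$ of Lemma 1 over the classes $\mathcal H_g$, for $W=Y$ and for each $W=X_{L_l}^T\beta^*_{L_l}$. Let $Z_1$ be the corresponding sum for $W=X_{L_l}$. Then (5) holds, and Lemma 1(i) bounds $\mathbb EZ_0^2$ by the claimed rate.

Put $\zeta=\max_{g,l}|L_g|/(n_{g,l}+N)$. If $\zeta\ge e^{-C\sqrt L}$, the trivial bound $4B^2$ suffices. Otherwise, Lemma 1(ii) gives $\mathbb EZ_1\le\gamma/4$ and $\mathrm{Var}\,Z_1\lesssim L^4\zeta$. By (6),
$$\mathbb E\|\hat\beta-\beta^*\|^2\le16\gamma^{-2}\mathbb EZ_0^2+4B^2\,\mathbb P(Z_1>\gamma/2).$$
Chebyshev's inequality completes the proof.

(ii) Use $\lceil50\log(4L^2/\delta)\rceil$ blocks for the terms containing $Y$. Use $\lceil50\{d_l+\log(4L^2/\delta)\}\rceil$ blocks for those containing $X_{L_l}^Tb_{L_l}$. Discard leftover rows.

Apply Lemma 1(iii) to $W=Y$, to $W=X_{L_l}^T\beta^*_{L_l}$, and to each of the at most $e^{d_l}$ subvectors of $X_{L_l}$ of length $m_l$. By a union bound, all these conclusions hold with probability at least $1-\delta$.

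For each $b$ and $\psi$, at least $3/5$ of the blocks are then accurate for both $\beta^*_{L_l}$ and $(b-\beta^*)_{L_l}$. The medians therefore satisfy (5) with deterministic $Z_0$ and $Z_1$. By parts (i) and (ii) of Lemma 1 and the sample size condition, $Z_0^2$ is bounded by the claimed rate and $Z_1\le\gamma/2$. Now apply (6). ∎

### A.3 Proof of Theorem 2

**Lemma 3.** *Write $E=E(\Pi,T)$ and $\mathcal E=\mathcal E(\Pi,T)$. Then*
$$\|E\|_{\rm op}\lesssim T^{2-q}\rho^{-1/2},\qquad s_j(E)\lesssim T^{2-q}\big(1+\sqrt{p_*/j}\big).$$
*Suppose also that $(X,W)$ is independent of $\omega$, and that $\mathbb E[W^2|X]\le v_0+f(X)$, where $f\ge0$ and $\|f\|_{L_{q/2}}\le v_1$. Then*
$$\mathbb E[\|\Pi z\|^21_{\mathcal E^c}W^2]\lesssim\mathrm{rank}(\Pi)\,(v_0+v_1T^{4-q})/\rho.$$

*Proof.* Put $t^2=\sum_j\omega_j^2\Pi_{jj}/\rho_0^2$. Given $\omega$, Minkowski's inequality bounds the $L_q$ norm of $\|\Pi z\|$ by $C_Xt$. Thus $\mathbb P(\mathcal E|\omega)\le T^{-q}$. For unit $u,v$, Hölder's inequality given $\omega$ yields
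$$|u^TEv|\le C_X^2T^{2-q}\rho_0^{-1}\,\mathbb E\Big(\sum_j\omega_j^2u_j^2\Big)^{1/2}\lesssim T^{2-q}\rho^{-1/2}.$$

Next, write $E=\mathbb E[XX^T1_{\mathcal E}]+E'$. The first term has operator norm at most $C_X^2T^{2-q}$. Row $j$ of $E'$ is $\mathbb E[c_jX_jX^T]$, where $c_j=\mathbb E[(\omega_j/\rho_0-1)1_{\mathcal E}|X]$.

We have $|c_j|\le1$ and $\mathbb E|c_j|\le2T^{-q}$. Bessel's inequality gives $\sum_jc_j^2\le\mathbb P(\mathcal E|X)/\rho_0$. Together these imply
$$\sum_j\mathbb Ec_j^2\lesssim T^{-q}\min\{p,1/\rho\}.$$
Since $q/(q-2)\ge2$, Hölder's inequality and concavity give
$$\|E'\|_F^2\lesssim\sum_j(\mathbb Ec_j^2)^{2-4/q}\lesssim p_*T^{4-2q}.$$
The singular value bound now follows from Weyl's inequality.

On $\mathcal E^c$ we have $\|\Pi z\|^2\le(C_XTt)^{4-q}\|\Pi z\|^{q-2}$. Use this on the term containing $f$, and apply Hölder's inequality given $\omega$. The last expectation in the lemma is then at most $C_X^2(v_0+v_1T^{4-q})\mathbb Et^2$. Finally, $\mathbb Et^2\lesssim\mathrm{rank}(\Pi)/\rho$. ∎

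*Proof of Theorem 2.* The entries of $zz'^T1_{\mathcal E}$ are unbiased for those of $E$, and have $L_{q/2}$ norm at most $C\rho^{-2}$. We use Lemma 2 of Bubeck et al. (2013): for $m$ i.i.d. variables with $L_{q/2}$ norm $v$, a median of means has error $O(v\{\log(e/\delta)/m\}^{1-2/q})$ with probability $1-\delta$.

Since $n\ge(p/\rho)^C$, with probability at least $1-1/n$ we have $\|\hat E_k-E_k\|_{\rm op}\le c/K$ for every $k<K$. The complementary event contributes at most $4B^2/n$ to the risk. We condition on a first third for which the bounds hold.

Lemma 3 and Weyl's inequality give
$$\|(\Pi_k-\Pi_{k+1})E_k\|_{\rm op}\le C2^{k/2}T_k^{2-q}+2c/K.$$
Here we use the singular value bound for $k<K$ and the operator norm bound for $k=K$. Now
$$A:=\mathbb E[\Psi X^T]=\Sigma-\sum_{k=0}^K(\Pi_k-\Pi_{k+1})E_k.$$
The summands have orthogonal ranges, and $\sum_k\varepsilon_k\le5$. If the constant in $T_k$ is large and $c$ is small, then $\|A-\Sigma\|_{\rm op}\le C_X^{-2}/4$. Assumption 1 gives $\Sigma\succeq C_X^{-2}I$, so $s_p(A)\ge3C_X^{-2}/4$.

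Next,
$$\sum_k\mathrm{rank}(\Pi_k)T_k^{4-q}\lesssim p+p_*\sum_k2^{k(a-1)}\varepsilon_k^{-a}\lesssim p+p_*\rho/\rho_q.$$
The last step uses the first, second or third term of $\varepsilon_k$ according as $a<1$, $a>1$ or $a=1$.

Put $\Gamma=p/\rho+p_*/\rho_q$. Apply Lemma 3 with the following choices:

- $W=Y$, with $v_0=R^2$ and $v_1\lesssim B^2$;
- $W=X^T\beta^*$, with $v_0=0$ and $v_1\lesssim B^2$;
- $W=z'^T\beta^*$, with $v_0=0$ and $v_1\lesssim B^2/\rho$, since $\mathbb E[W^2|X]=(X^T\beta^*)^2+\sum_j(\beta_j^*X_j)^2/\rho_0$.

This gives
$$\mathbb E\|\hat\gamma-A\beta^*\|^2\lesssim\frac{R^2p}{\rho n}+\frac{B^2\Gamma}n,\qquad\mathbb E\|(\hat A-A)\beta^*\|^2\lesssim\frac{B^2\Gamma}{\rho n+N}.$$

It remains to control the invertibility of $\hat A$. Since $\|\Psi\|\le C_X\rho_0^{-1}\|\omega\|\sum_kT_k$, the Frobenius norms of the summands of $\hat A$ have $L_q$ norm at most $(p/\rho)^C$. The Marcinkiewicz–Zygmund and Markov inequalities give
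$$\mathbb P\big(\|\hat A-A\|_F>C_X^{-2}/4\big)\le(p/\rho)^C(\rho n+N)^{-q/2}\le(\rho n+N)^{-1},$$
provided the exponent in the condition on $n$ is large enough. On this event the loss is at most $4B^2$. Off it, $\|\hat\beta-\beta^*\|\lesssim\|\hat\gamma-\hat A\beta^*\|$. ∎

### A.4 Proof of Theorem 3

Fix a unit vector $u$, a number $\theta>0$ and a power of two $D\ge2$. Put $S=u^TX$ and $Q=\sum_ju_j^2X_j^2$. Place $\omega_j$ points at $\theta u_jX_j/\rho_0$ for each $j$. Given $X$, these points form a Poisson process whose intensity $\Lambda$ satisfies
$$\int y\,d\Lambda=\theta S,\qquad\int y^2\,d\Lambda=\theta^2Q/\rho_0.$$
We build $\psi^\theta$ as a product of conditionally independent factors.

*Small points, $|y|\le1/D$.* Use the factor $\exp(i\sum y)$. Its conditional mean is $\exp\int_{|y|\le1/D}(e^{iy}-1)\,d\Lambda$. The phase of this mean differs from $\int_{|y|\le1/D}y\,d\Lambda$ by at most $D^{-1}\int y^2d\Lambda$.

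*Large points, $|y|>D$.* Ignore them. The omitted phase is again at most $D^{-1}\int y^2d\Lambda$.

*Remaining points.* Round each one, independently and without bias, to a neighbouring signed power of two. This produces $O(\log D)$ independent counts $N_y\sim\mathrm{Poisson}(\lambda_y)$, with $1/D\le|y|\le D$. Rounding preserves the first moment of the intensity and multiplies its second moment by at most four.

For each $y$ we estimate $e^{-\zeta\lambda_y}$, where $\zeta=y^2/D-iy$. Note that $\mathrm{Re}(1/\zeta)\ge1/(2D)$ and $|\zeta|\ge1/D$. Draw $G_y\sim\mathrm{Gamma}(N_y+1/2,1)$. By the Poisson representation of the non-central chi-squared law, $\sqrt{G_y}$ has the law of $|N(\sqrt{\lambda_y},1/2)|$. Hence
$$\mathbb E\big[e^{w^2/4}\cos(w\sqrt{G_y})\,\big|\,X\big]=\cos(w\sqrt{\lambda_y}).$$
With $w_0^2=CD\log D$, use the factor
$$f_y=1-\frac1{\sqrt{4\pi\zeta}}\int_{-w_0}^{w_0}\big\{1-e^{w^2/4}\cos(w\sqrt{G_y})\big\}e^{-w^2/(4\zeta)}\,dw.$$
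It satisfies $|f_y|\le e^{CD\log D}$. The Gaussian Fourier formula gives
$$|\mathbb E[f_y|X]-e^{-\zeta\lambda_y}|\le C\sqrt D\min\{1,\lambda_y\}\int_{|w|>w_0}(1+w^2)e^{-w^2/(8D)}dw\le D^{-3}\min\{1,\lambda_y\}.$$
These errors sum to at most $C\min\{1,D^{-1}\int y^2d\Lambda\}$. The targets $e^{-\zeta\lambda_y}$ have modulus at most one and phase $y\lambda_y$.

Let $\alpha_\theta$ be the modulus of the small-point mean times $\prod_y|e^{-\zeta\lambda_y}|$. It lies between $\exp(-C\theta^2Q/\rho_0)$ and one. The product $\psi^\theta$ of all the factors therefore satisfies the hypotheses of Lemma 2, with
$$M=\rho_0^{-1}e^{CD\log^2D},\qquad V=\max\{1,1/(D\rho_0)\}.$$

Choose $D\asymp\max\{2,(\rho\log^4(1/\rho))^{-1/3}\}$. Rescale the resulting instrument, and average out the rounding and the Gamma variables. We obtain a function $\psi_u(\omega,z)$, bounded by one, with
$$\mathbb E[\psi_uu^TX]\ge2\gamma,\qquad\gamma=\exp\{-C\rho^{-1/3}\log^{2/3}(1/\rho)\}.$$

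Let $\mathcal H$ consist of the $\psi_u$ with $u$ in a minimal $(\gamma/C_X)$-net of the sphere. Then (4) holds for $\mathcal H$, and $\log|\mathcal H|\lesssim p\log(1/\gamma)$. Let $\hat\beta$ minimise $\max_{\psi\in\mathcal H}|P_n\psi(Y-z'^Tb)|$ over $\|b\|\le B$.

We have $\mathbb E[\psi z']=\mathbb E[\psi X]$ and $\mathbb E[z'z'^T]\preceq(C/\rho)I$. The proof of Theorem 1(i) thus applies with $W=Y$, $W=z'^T\beta^*$ and $W=z'$. It bounds the risk by $\gamma^{-C}R^2p/n$. ∎

## B Proofs of lower bounds

### B.1 Hiding a sum from its coordinates

**Lemma 4.** *For each $k\ge1$ there are finitely many $t_l\in[0,1]$ and $c_l\in\mathbb R$ such that $f'(0)=\sum_lc_lf(t_l)$ for every polynomial $f$ of degree at most $k$, and*
$$\sum_l|c_l|(1+k\sqrt{t_l})\le18k^2.$$

*Proof.* By duality and Carathéodory's theorem, it suffices to show that $|f'(0)|\le18k^2$ whenever $|f(t)|\le1+k\sqrt t$ on $[0,1]$. The function
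$$U(t)=\frac{\sin\{(2k+1)\arcsin\sqrt t\}}{(2k+1)\sqrt t}$$
is a polynomial of degree $k$, with $U(0)=1$ and $|U(t)|\le\min\{1,1/(k\sqrt t)\}$. Thus $|fU|\le2$. Markov's polynomial inequality gives $|(fU)'(0)|\le16k^2$ and $|U'(0)|\le2k^2$. Since $|f(0)|\le1$, the claim follows. ∎

Let $T=2^\kappa$, and put $S(x)=d^{-1/2}\sum_ix_i$ for $x\in\mathbb R^d$. For $\tau\in\{1,2,4,\dots,T\}$, let $\mathcal F_\tau$ be the set of laws $F$ on $\{0,\pm1,\pm2,\pm4,\dots,\pm T\}$ with $\int x^2dF\le\tau^2$ and mean $|\mu_F|\le\tau/\sqrt d$. These sets are convex and increase with $\tau$.

Let $F_0$ be uniform on $\{\pm1\}$. For a signed measure $H$, write
$$D_j(F,H)=\frac{\partial}{\partial t}(F+tH)^{\otimes j}\Big|_{t=0}.$$

**Lemma 5.** *Suppose that $Ck(k+\kappa)\le\sqrt d$. There is a positive measure $P^*=F_0^{\otimes d}+\sum_l\pi_lG_l^{\otimes d}$, with $G_l\in\mathcal F_{\tau_l}$, that has the following properties.*

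*(i) $\sum_l\pi_l\tau_l^2\lesssim k(k+\kappa)/\sqrt d$.*

*(ii) For $j\le k$, the marginal of the signed measure $S\,dP^*$ on any $j$ coordinates is*
$$\nu_j=\sum_lm_lD_j(F_l,\delta_{x_l}-\delta_0).$$
*Here $F_l\in\mathcal F_T$, $x_l\in\{\pm T\}$ and $m_l$ do not depend on $j$, and $\sum_l|m_l|\le4/(T\sqrt d)$.*

*Proof.* Conditioning on $j$ coordinates shows that the marginal of $S\,dF^{\otimes d}$ is
$$\sqrt d\,\mu_FF^{\otimes j}+d^{-1/2}D_j\big(F,(x-\mu_F)F\big).\tag{7}$$
All identities below hold simultaneously for $j\le k$. We track two kinds of term.

- A *product term* is $cG^{\otimes j}$ with $G\in\mathcal F_\tau$. Its weight is $|c|\tau$.
- A *derivative term* is $mD_j(F,\delta_x-\delta_0)$ with $F\in\mathcal F_\tau$ and $x\ne0$. Its weight is $|m|(|x|+\tau)$.

If $H$ has total mass zero, then $D_j(F,H)$ is a sum of derivative terms of total weight at most $\int(|x|+\tau)\,d|H|$.

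*Step 1: moving a derivative term to scale $T$.* The law $Q_x=\frac23\delta_x+\frac13\delta_{-2x}$ has mean zero and second moment $2x^2$. Put $x_i=(-2)^ix$, and define $I\le\kappa$ by $|x_I|=T$. Telescoping gives
$$\delta_x-\delta_0=\frac32\sum_{i=0}^{I-1}\Big(-\frac12\Big)^i(Q_{x_i}-\delta_0)+\Big(-\frac12\Big)^I(\delta_{x_I}-\delta_0).$$
Write $Q_{x_i}-\delta_0=(Q_{x_i}-F)-(\delta_0-F)$. For $Q\in\{Q_{x_i},\delta_0\}$, Lemma 4 gives
$$D_j(F,Q-F)=\sum_lc_l\{(1-t_l)F+t_lQ\}^{\otimes j}.$$
The law in braces lies in some $\mathcal F_{\tau'}$ with $\tau'\lesssim\tau+\sqrt{t_l}|x_i|$. These product terms therefore have total weight $O(k^2\tau+k|x_i|)$.

Multiply by $|m|2^{-i}$ and sum over $i$. A derivative term of weight $w$ thus equals product terms of total weight $O(k(k+\kappa)w)$, plus a residual $m'D_j(F,\delta_{\pm T}-\delta_0)$ with $|m'|\le w/T$.

*Step 2: cancelling a product term with positive mass.* Take $cG^{\otimes j}$ with $G\in\mathcal F_\tau$, and put $\varsigma=-\mathrm{sign}(c)$. For some $\alpha\in[0,2/\sqrt d]$, the law
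$$G'=(1-\alpha)G+\alpha\delta_{\varsigma\tau}\in\mathcal F_\tau$$
has mean $\varsigma\tau/\sqrt d$. Add the component $\pi G'^{\otimes d}$ to the measure, with $\pi=|c|/\tau$. Note that $\pi\tau^2$ equals the weight of the product term.

By (7), the product term and the contribution of this component sum to
$$c\int_0^1D_j\big((1-t)G'+tG,\,G-G'\big)\,dt+\pi d^{-1/2}D_j\big(G',(x-\mu_{G'})G'\big).$$
Gaussian quadrature turns the integral into a finite convex combination. The display is therefore a sum of derivative terms, of total weight at most
$$4\alpha|c|\tau+2\pi\tau^2/\sqrt d\le10|c|\tau/\sqrt d.$$

*Step 3: iteration.* By (7), $F_0^{\otimes d}$ contributes derivative terms of total weight $2/\sqrt d$. Apply Steps 1 and 2 to all outstanding terms, set the residuals aside, and repeat. Each round multiplies the outstanding weight by at most $Ck(k+\kappa)/\sqrt d$, which we may assume is at most $1/2$. The outstanding terms therefore tend to zero in total variation. Summing the geometric series gives both bounds. ∎

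### B.2 Proof of Theorem 4

**Parameters.** Put $T=2^\kappa$, $\eta=(\rho/T)^8$ and $r=k+1$. In parts (i) and (ii), let $k=\lceil2\log_2(1/\eta)\rceil$. The remaining choices are as follows.

- For (i), let $d=\lfloor1/(2\rho)\rfloor$, and take $\kappa$ maximal subject to $T^{q-2}\le c\rho^{-1/2}/\log^2(1/\rho)$.
- For (ii), let $\kappa=\lfloor c\rho^{-1/3}\rfloor$ and $d=\lfloor k/(8\rho)\rfloor$.
- For (iii), let $k=1$, $d=p-2$ and $\kappa=\lfloor c\sqrt d\rfloor$, and read $\rho$ as $1/p$.

In each case $d+r\le p$ and $r\le1/\rho$. Taking $c$ small enough also ensures
$$Ck(k+\kappa)T^{q-2}\le\sqrt d.\tag{8}$$

**Hypotheses.** Write $X=(A,X',X'')\in\mathbb R^d\times\mathbb R^r\times\mathbb R^{p-d-r}$ and $S=S(A)$. The vector $X''$ consists of independent signs and plays no further role. For $\varsigma\in\{\pm1\}$ and $0<b\le\eta/\sqrt d$, set
$$\beta_\varsigma=(\varsigma bd^{-1/2}\mathbf 1,\ r^{-1/2}\mathbf 1,\ 0).$$

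Let $\xi$ be uniform on $\{\pm1\}^r$, and let $Z\sim N(0,1)$ be independent of it. Write $\bar\xi=r^{-1/2}\sum_i\xi_i$. We take $X'=\xi+\sqrt r\,We_J$, with $W$ and $J$ specified below, so that
$$X^T\beta_\varsigma=\bar\xi+W+\varsigma bS.$$
Put $\iota=0$ for the bounds on $\mathcal M_\infty$, and $\iota=1$ for the bound on $\mathcal M_0$. The law $P_\varsigma$ is the normalised sum of two components.

*Main component.* The vector $A$ is distributed according to the measure $P^*$ of Lemma 5, whose mass lies in $[1,2]$ by (8). Set $J=1$. For $u\in\{\pm T\}$, let $\Delta_u=\varsigma bS(1-2\eta)/(2u)$. Since $|S|\le T\sqrt d$, we have $|\Delta_u|\le\eta/2$. Given $A$, generate $(W,Y)$ as follows, where the last two lines occur for each $u$.

| Probability | $W$ | $Y-\bar\xi$ |
|---|---|---|
| $1-4\eta$ | $0$ | $y(S)Z$ |
| $\eta+\Delta_u$ | $0$ | $u+Z$ |
| $\eta-\iota\Delta_u$ | $u$ | $u+Z+\varsigma bS$ |

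The scale $y(S)\asymp1$ does not depend on $\varsigma$. It is defined by
$$(1-4\eta)y(S)^2+2\eta(T^2+1)=(1-2\eta)(1+b^2S^2).$$

*Rare component.* This has mass $\pi=(\sqrt r\,T)^{-q}$. Choose an index $l$ from Lemma 5(ii) with probability proportional to $|m_l|$. Draw $d$ independent coordinates from
$$F'_l=(1-1/k)F_l+(\delta_T+\delta_{-T}+\delta_0)/(3k)\in\mathcal F_T.$$
Choose a uniformly random set of $\lfloor d/(2k)\rfloor$ coordinates, and shift them by a common amount so that $S=0$. This defines $A$. Independently, take $J$ uniform on $[r]$ and $W$ uniform on $\{\pm T\}$. Put $Y=\bar\xi+W+Z$.

**Membership of $\mathcal P_q$.** Given the component, $W$ and $X$, the noise $Y-X^T\beta_\varsigma$ has mean zero and variance one. Its eighth moment is bounded, because $\eta T^8\le1$ and $|bS|\le\eta T$.

The law of $X$ contains the uniform law on $\{\pm1\}^p$ with weight at least $1/4$. Khintchine's inequality then gives the lower bound in Assumption 1.

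For the upper bound, let $v$ be a unit vector and $G\in\mathcal F_\tau$. Rosenthal's inequality gives
$$\int|v^Tx|^q\,dG^{\otimes d}\lesssim\tau^2T^{q-2}.$$
By Lemma 5(i) and (8), $A$ contributes $O(1)$ to the $q$th moment in the main component. There, $X'$ contributes $O(1+\eta r^2T^4)=O(1)$. In the rare component, the shift has norm at most $2\sqrt k$ times the value of $|S|$ before shifting. All unit projections therefore have $L_q$ norm $O(\sqrt r\,T)$, which the mass $\pi$ offsets.

Thus both laws lie in $\mathcal P_q$ once $Y$ is multiplied by $B/2$. If $\iota=0$, they have the same law of $X$.

**Distance between the hypotheses.** Let $\tilde P_\varsigma$ be the law obtained by deleting the term $\varsigma bS$ from the last line of the table. Its squared Hellinger distance from $P_\varsigma$ is $O(\eta b^2\mathbb ES^2)=O(\eta b^2)$. It remains to compare the observed parts of $\tilde P_+$ and $\tilde P_-$.

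Call a row *good* if it observes $j\le k$ coordinates of $A$ and misses at least one coordinate of $X'$. In the rare component, the observed data in such a row have law $\mathsf Q\otimes\Lambda$. Here $\mathsf Q$ is the law of the observed part of $A$, and $\Lambda$ is the law of $Y$ and the observed part of $X'$.

The shifted set avoids the $j$ observed coordinates with probability at least $1/2$. Also,
$$F_l'^{\otimes j}\ge D_j(F_l,\delta_{x_l}+\delta_0)/(3ek).$$
Lemma 5(ii) therefore gives
$$|\nu_j|\le\frac{Ck}{T\sqrt d}\,\mathsf Q.$$

For $w\in\{0,u\}$, let $\Lambda_{w,u}$ be the joint law of $\bar\xi+u+Z$ and the observed part of $\xi+\sqrt r\,we_1$. Then $\Lambda\ge\Lambda_{w,u}/(2r)$. Indeed, we may take $J=1$ if $w=u$, and take $J$ to be an unobserved coordinate if $w=0$.

The laws $\tilde P_\pm$ differ only through $\Delta_u$, which is linear in $S$. On a good row, their observed parts consequently satisfy
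$$|\tilde P_+-\tilde P_-|\le\frac bT\,|\nu_j|\otimes\sum_{w,u}\Lambda_{w,u}\le\frac{Cbk^2}{T^2\sqrt d}\,\mathsf Q\otimes\Lambda,\qquad \tilde P_\pm\ge\frac\pi3\,\mathsf Q\otimes\Lambda.$$
Their squared Hellinger distance is thus at most
$$\frac{Cb^2k^4}{\pi T^4d}\lesssim\frac{b^2k^6T^{q-4}}d.$$

On any row, revealing $A$ and the line of the table bounds the squared distance by $Cb^2/\eta$. In part (iii), every row is good. In parts (i) and (ii), we have $\rho d\le k/8$, so a row fails to be good with probability at most $(e/8)^k+\rho^r\le2\eta^2$.

Finally, suppose that $\iota=1$ and that $X'_1$ is unobserved. The perturbations in the last two lines of the table then cancel, so the observed parts of $\tilde P_+$ and $\tilde P_-$ coincide. This happens with probability $1-\rho$.

Averaging over the observed sets, the squared Hellinger distance between the two laws of one labelled row is at most
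$$Cb^2\Big(\frac{\rho^\iota k^6T^{q-4}}d+\eta\Big)\lesssim\frac{b^2\rho^\iota k^6T^{q-4}}d.$$

**Conclusion.** Take $b^2=c\,dT^{4-q}/(\rho^\iota k^6n)$. The condition on $n$ ensures that $b\le\eta/\sqrt d$. Since $\|\beta_+-\beta_-\|=2b$, Le Cam's two-point lemma bounds the minimax risk below by
$$\frac{cB^2\,d\,T^{4-q}}{\rho^\iota k^6\,n}.$$
In part (i), we have $d\asymp1/\rho$, $k\lesssim\log(1/\rho)$ and $T^{4-q}\asymp\rho^{-a}\log^{-4a}(1/\rho)$. In parts (ii) and (iii), we have $T^{4-q}=4^\kappa$. Substituting these values proves all three claims. ∎
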